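\documentclass[onecolumn,prx,nofootinbib,a4paper,11pt]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\renewcommand{\thesection}{\arabic{section}}
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\makeatletter
\renewcommand*{\p@subsection}{}
\makeatother
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Ph}{\mathcal{P}_{\mathrm h}}
\newcommand{\Ih}{I_{\mathrm h}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{An elementary proof of the essential KKT conditions for non-commutative optimization problems}
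\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the minimization of the expectation value of a non-commutative polynomial under polynomial operator constraints. Ara\'ujo, Klep, Garner, V\'ertesi and Navascu\'es proved that every bounded minimizer obeys a relaxed form of the Karush--Kuhn--Tucker (KKT) conditions, with no constraint qualification. Their argument combines analytic differential equations in Banach spaces with strong duality for semidefinite programs. We give a short proof that uses neither. It consists of an estimate on how much one small step can increase the violation of the constraints, followed by the separation of a point from a finite-dimensional compact convex set. The conclusion is slightly stronger than the original one, since all linear conditions on the multipliers hold in every degree. The non-commutative Mangasarian--Fromovitz theorem follows as a corollary.
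\end{abstract}

\maketitle

\section{Introduction}

In non-commutative polynomial optimization (NPO), the unknowns are a state and a tuple of operators on a Hilbert space of unrestricted dimension. Quantum bounds on Bell inequalities and ground state energies are two familiar examples. The usual way to approximate such quantities is a hierarchy of semidefinite programs (SDPs) \cite{HM,NPA,DLTW,PNA}, whose cost grows quickly with the level. It is therefore useful to know extra constraints that every optimizer must satisfy.

Ara\'ujo, Klep, Garner, V\'ertesi and Navascu\'es \cite{AKGVN} obtained such constraints by introducing non-commutative Karush--Kuhn--Tucker (ncKKT) conditions, in which the Lagrange multipliers are linear functionals on polynomials. Their central result, \cite[Theorem 4.1]{AKGVN}, says that one variant, called \emph{essential ncKKT}, is valid for every NPO problem. Their Mangasarian--Fromovitz theorem is built on it.

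The original proof is the only one that we know of, and it has two stages. The first constructs a curve of exactly feasible operators with a prescribed tangent. The curve comes from the Cauchy--Kovalevskaya theorem in Banach spaces, and the equality constraints are checked on all its Taylor coefficients. The inequality constraints require two further systems of differential equations, together with a convergence analysis of Euler's method for one of them. The second stage casts the search for multipliers as an SDP, shows by a separate argument that this SDP is feasible, computes its dual and applies Slater's criterion.

Most of this can be dispensed with, for two reasons.
\begin{enumerate}
\item \emph{No feasible curve is needed.} The minimization runs over functionals, so operators with arbitrarily small constraint violation already yield valid competitors. One scalar inequality, Eq.~\eqref{step} below, produces such operators, and it treats equalities and inequalities alike. We never have to show that these operators converge.
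\item \emph{No SDP is needed.} The linear requirements on the multipliers say that a functional vanishes on a subspace. The relaxed positivity requirements follow if it is positive on a certain compact convex set. One separation delivers both, and the subspace need not be truncated by degree.
\end{enumerate}
Apart from the representation that defines a bounded minimizer, the only tools are first-order expansions of polynomials, a diagonal subsequence and the nearest point of a convex set in Euclidean space.

Several ideas are borrowed. The plan of proving a directional inequality and then dualizing is that of \cite{AKGVN}, and so is the class of directions. Our factor $1+ts$ is a discrete counterpart of a conjugating factor used there. Polygonal approximations and Gronwall-type estimates are standard in the theory of flow-invariant sets \cite{Nagumo,Brezis,Crandall}, where one usually tracks the distance to the set instead of the constraint violation. Pointwise limits of functionals underlie the convergence proof in \cite{PNA}. Finally, the separation step is a variant of the asymptotic Farkas lemma \cite{Duffin,BCK}. None of these works is needed to check the proofs.

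\textbf{Guide to the paper.} Section~\ref{sec:background} fixes the notation, and Section~\ref{sec:conditions} recalls the ncKKT conditions. The whole proof of the main theorem is in Section~\ref{sec:essential}. Sections~\ref{sec:zero} and~\ref{sec:normed} deduce the constraint qualification results that depend on it.

\section{Background on non-commutative polynomial optimization}
\label{sec:background}

Let $\Pol=\mathbb{C}\langle x\rangle$ be the $*$-algebra of polynomials in the Hermitian non-commuting variables $x=(x_1,\ldots,x_n)$, and let $\Ph$ be the real space of its Hermitian elements. We write $\|p\|_2$ for the Euclidean norm of the coefficients of $p\in\Pol$. A linear functional is \emph{Hermitian} if it is real on Hermitian polynomials. Every real-linear map $\Ph\to\R$ extends uniquely to a Hermitian functional on $\Pol$.

Fix $f,g_1,\ldots,g_m,h_1,\ldots,h_{m'}\in\Ph$. Let $I$ be the two-sided ideal generated by the $h_j$, and put $\Ih=I\cap\Ph$, so that $I=\Ih+\ii\Ih$. Let $M$ be the set of finite sums of terms $pp^*$ and $pg_ip^*$, and put
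\begin{equation}
S:=M+\Ih,\qquad \Con:=\{g_1,\ldots,g_m,\pm h_1,\ldots,\pm h_{m'}\}.
\end{equation}
The polarization identity
\begin{equation}\label{polar}
2(uaw^*+wau^*)=(u+w)a(u+w)^*-(u-w)a(u-w)^*,
\end{equation}
with $a=h_j$, shows that $S$ consists of the finite sums of terms $pcp^*$ with $p\in\Pol$ and $c\in\Con\cup\{1\}$.

The NPO problem is the following minimization over linear functionals $\sigma:\Pol\to\mathbb{C}$:
\begin{equation}\label{npo}
\inf\ \sigma(f)\qquad\text{s.t.}\quad \sigma(1)=1,\quad \sigma(M)\geq0,\quad \sigma(I)=0.
\end{equation}
The last two constraints together are equivalent to $\sigma(S)\geq0$.

A feasible $\sigma^\star$ is \emph{bounded} if its Gelfand--Naimark--Segal representation is by bounded operators. That is, there are a Hilbert space $\mathcal H$, a Hermitian tuple $X^\star\in B(\mathcal H)^n$ and a unit vector $\phi$ such that the vectors $p(X^\star)\phi$, $p\in\Pol$, are dense and
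\begin{equation}\label{gns}
\sigma^\star(p)=\psi(p(X^\star))\quad\forall p\in\Pol,\qquad\text{where }\psi(\bullet):=\langle\phi|\bullet|\phi\rangle.
\end{equation}
Since $\sigma^\star(p^*cp)\geq0$ for all $p$, density gives $c(X^\star)\geq0$ for all $c\in\Con$.

\section{First-order optimality conditions}
\label{sec:conditions}

For $a\in\Pol$ and $p\in\Pol^n$, the \emph{gradient} $\nabla a(p)\in\Pol$ is the coefficient of the scalar $t$ in $a(x+tp)$. It is complex-linear in $p$, and it is Hermitian if $a$ and all entries of $p$ are Hermitian.

The ncKKT conditions of \cite[Section 3.2]{AKGVN} involve the following relations between a minimizer $\sigma^\star$ and multipliers $\mu_1,\ldots,\mu_m,\lambda_1,\ldots,\lambda_{m'}$, for all $i$ and $j$:
\begin{subequations}\label{kkt}
\begin{align}
&\mu_i(pcp^*)+\epsilon_i\|p\|_2^2\geq0, && p\in\Pol,\ c\in\{1,g_1,\ldots,g_m\},\label{pos}\\
&\mu_i(uh_lw)=0,\quad \lambda_j(uh_lw)=0, && u,w\in\Pol,\ 1\leq l\leq m',\label{ideal}\\
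&\mu_i(sg_i)=\mu_i(g_is)=0, && s\in\Pol,\label{slack}\\
&\sigma^\star(\nabla f(p))=\sum_i\mu_i(\nabla g_i(p))+\sum_j\lambda_j(\nabla h_j(p)), && p\in\Pol^n.\label{stat}
\end{align}
\end{subequations}

\begin{defin}[Essential ncKKT]\label{def:essential}
Problem \eqref{npo} satisfies \emph{essential ncKKT} if, for every bounded minimizer $\sigma^\star$, every $k\in\N$ and all $\epsilon_1,\ldots,\epsilon_m>0$, there are Hermitian functionals $\mu_i,\lambda_j$ on the polynomials of degree at most $2k$ that satisfy the four lines of \eqref{kkt} whenever, respectively,
\[
2\deg p+\deg c,\qquad \deg u+\deg h_l+\deg w,\qquad \deg s+\deg g_i,\qquad \deg p+d-1
\]
is at most $2k$. Here $d$ is the largest degree among $f$, the $g_i$ and the $h_j$.
\end{defin}

Two stronger variants appear in the corollaries.

\begin{defin}[Weak and normed ncKKT]
Problem \eqref{npo} satisfies \emph{weak ncKKT} if every bounded minimizer admits Hermitian functionals $\mu_i,\lambda_j$ on $\Pol$, with $\mu_i(S)\geq0$, that satisfy \eqref{ideal}--\eqref{stat} in all degrees. It satisfies \emph{normed ncKKT} if, moreover, each $\lambda_j$ can be taken to be a difference of two Hermitian functionals that are non-negative on $S$.
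\end{defin}

\section{Existence of multipliers and constraint qualification}

\subsection{Essential KKT conditions}
\label{sec:essential}

\begin{theo}\label{main}
Let $\sigma^\star$ be a bounded minimizer of Problem \eqref{npo}, let $k\in\N$ and let $\epsilon_1,\ldots,\epsilon_m>0$. There are Hermitian functionals $\mu_i,\lambda_j$ on $\Pol$ that satisfy \eqref{pos} for $\deg p\leq k$, and \eqref{ideal}--\eqref{stat} in all degrees. In particular, every NPO problem satisfies essential ncKKT.
\end{theo}

\begin{remark}
The last sentence is \cite[Theorem 4.1]{AKGVN}. It follows from the rest by restricting the multipliers to degree at most $2k$. If there are no inequality constraints, Theorem~\ref{main} gives weak ncKKT outright.
\end{remark}

Define the real subspaces $Z_i:=\{sg_i+g_is^*:s\in\Pol\}$ of $\Ph$. We call $q\in\Ph^n$ \emph{admissible} if
\begin{equation}\label{adm}
\nabla g_i(q)\in S+Z_i\quad\forall i,\qquad\qquad \nabla h_j(q)\in\Ih\quad\forall j.
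\end{equation}
The optimality of $\sigma^\star$ enters only through the next lemma.

\begin{lemma}\label{direction}
If $\sigma^\star$ is a bounded minimizer and $q$ is admissible, then $\sigma^\star(\nabla f(q))\geq0$.
\end{lemma}

\begin{proof}
Take $X^\star$ and $\psi$ from Eq.~\eqref{gns}. Measure a tuple of operators by the largest norm of its entries, and let $U$ be the set of Hermitian tuples with $\|X-X^\star\|\leq1$. Every polynomial is bounded and Lipschitz on $U$. The \emph{violation} of a Hermitian tuple $X$ is
\begin{equation}
v(X):=\min\{\delta\geq0:\ c(X)+\delta\geq0\ \ \forall c\in\Con\}.
\end{equation}
Thus $v(X^\star)=0$. Since $(pcp^*)(X)\geq-\|p(X)\|^2v(X)$ for $c\in\Con\cup\{1\}$, each $a\in S$ has a constant $C_a$ with
\begin{equation}\label{almost}
a(X)\geq-C_a\,v(X),\qquad\forall X\in U.
\end{equation}

By admissibility, for each $c\in\Con$ we can write $\nabla c(q)=sc+cs^*+a$ with $s\in\Pol$ and $a\in S$; for $c=\pm h_j$ take $s=0$. Comparing the terms of order $0$ and $1$ in $t$, we get
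\begin{equation}
c\big(X+tq(X)\big)=\big(1+ts(X)\big)\,c(X)\,\big(1+ts(X)\big)^*+t\,a(X)+O(t^2)
\end{equation}
in norm, uniformly for $X\in U$ and $t\in[0,1]$. The first term on the right is at least $-(1+t\|s(X)\|)^2v(X)$, and the second is at least $-tC_av(X)$. As $\Con$ is finite, there is a constant $C\geq1$ such that
\begin{equation}\label{step}
v\big(X+tq(X)\big)\leq(1+Ct)\,v(X)+Ct^2,\qquad\forall X\in U,\ t\in[0,1].
\end{equation}
Enlarge $C$ so that also $\|q(X)\|\leq C$ on $U$.

Fix $T\in(0,1/C]$. For an integer $N\geq1$, put $t=T/N$ and take $N$ steps:
\begin{equation}
X^{(0)}=X^\star,\qquad X^{(l+1)}=X^{(l)}+t\,q(X^{(l)}).
\end{equation}
By Eq.~\eqref{step}, a step from a point of $U$ multiplies $v+t$ by at most $1+Ct$. Induction on $l\leq N$ therefore gives
\begin{equation}
\|X^{(l)}-X^\star\|\leq Clt\leq CT\leq1,\qquad v(X^{(l)})+t\leq(1+Ct)^l\,t\leq e/N.
\end{equation}
So the endpoints $Y_N:=X^{(N)}$ lie in $U$, and $v(Y_N)\to0$ as $N\to\infty$. The Lipschitz property gives $q(X^{(l)})=q(X^\star)+O(T)$. Summing the steps, $Y_N=X^\star+Tq(X^\star)+O(T^2)$, and hence
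\begin{equation}\label{value}
\psi(f(Y_N))=\sigma^\star(f)+T\,\sigma^\star(\nabla f(q))+O(T^2),
\end{equation}
with an implied constant independent of $N$ and $T$.

The functionals $p\mapsto\psi(p(Y_N))$ form a bounded sequence at each of the countably many monomials, so a diagonal subsequence converges pointwise to a functional $\tau$. We have $\tau(1)=1$, and $\tau(S)\geq0$ by Eq.~\eqref{almost}. Thus $\tau$ is feasible for Problem \eqref{npo}, and Eq.~\eqref{value} yields
\[
0\leq\tau(f)-\sigma^\star(f)=T\,\sigma^\star(\nabla f(q))+O(T^2).
\]
Divide by $T$ and let $T\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Choose $\epsilon>0$ with $\epsilon\leq\epsilon_i$ for all $i$. In the real vector space $V=\R\times\Ph^m\times\Ph^{m'}$, let $W$ be the subspace of all vectors
\begin{equation}\label{W}
\Big(\sigma^\star(\nabla f(q)),\ \big(\nabla g_i(q)+a_i\big)_i,\ \big(\nabla h_j(q)+b_j\big)_j\Big),
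\qquad q\in\Ph^n,\ a_i\in\Ih+Z_i,\ b_j\in\Ih.
\end{equation}
Let $K:=\{-\epsilon\}\times D^m\times\{0\}\subset V$, where
\begin{equation}
D:=\operatorname{conv}\big\{pcp^*:\ c\in\{1,g_1,\ldots,g_m\},\ \deg p\leq k,\ \|p\|_2\leq1\big\}.
\end{equation}
Note that $0\in D\subset S$. Also, $D$ is compact, being the convex hull of a compact subset of a finite-dimensional space.

A point of $W\cap K$ would give an admissible $q$ with $\sigma^\star(\nabla f(q))=-\epsilon$, which Lemma~\ref{direction} forbids. So the image $\bar K$ of $K$ in $V/W$ does not contain $0$. It is a nonempty compact convex subset of a finite-dimensional subspace. Choose a scalar product on that subspace, and let $z$ be the point of $\bar K$ nearest to $0$. Then $\langle z,y\rangle\geq\langle z,z\rangle>0$ for all $y\in\bar K$. Extending $\langle z,\cdot\rangle$ linearly to $V/W$, we obtain a linear map $\Phi:V\to\R$ that vanishes on $W$ and is positive on $K$. Since $(-\epsilon,0,0)\in K$, we can rescale $\Phi$ by a positive factor so that
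\begin{equation}
\Phi(r,a,b)=-r+\sum_i\mu_i(a_i)+\sum_j\lambda_j(b_j)
\end{equation}
for some real-linear $\mu_i,\lambda_j:\Ph\to\R$. Extend these to Hermitian functionals on $\Pol$.

Positivity of $\Phi$ on $K$, with all but one of the entries from $D$ set to zero, gives $\epsilon+\mu_i(a)>0$ for $a\in D$. By homogeneity in $p$, this implies \eqref{pos} for $\deg p\leq k$.

Next, $\Phi$ vanishes on the vectors \eqref{W} with $q=0$. Hence $\mu_i$ and $\lambda_j$ vanish on $\Ih$, which gives \eqref{ideal}, and $2\operatorname{Re}\mu_i(sg_i)=\mu_i(sg_i+g_is^*)=0$ for all $s$. Replacing $s$ by $\ii s$ shows that $\mu_i(sg_i)=0$, and taking adjoints completes \eqref{slack}.

Finally, the vectors \eqref{W} with $a_i=b_j=0$ give \eqref{stat} for Hermitian tuples, and thus for all tuples by complex linearity.
\end{proof}

\begin{remark}
A remark after the proof in \cite[Section 4.1]{AKGVN} notes that it suffices for $X^\star$ to minimize $\psi(f(X))$ over feasible tuples, with the state $\psi$ held fixed. Eq.~\eqref{step} covers this variant too, if one allows the Picard--Lindel\"of theorem. Let $X(\cdot)$ solve $\dot X=q(X)$ with $X(0)=X^\star$, and let $T$ be small. Since $X(u+t)=X(u)+tq(X(u))+O(t^2)$, the points $X(lT/N)$ obey the recursion \eqref{step} with a larger constant. Their endpoint $X(T)$ does not depend on $N$, so $v(X(T))=0$, and $X(T)$ replaces $\tau$ as the competitor.
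\end{remark}

\subsection{Exactly positive multipliers}
\label{sec:zero}

Problem \eqref{npo} is \emph{Archimedean} if each $a\in\Ph$ satisfies $R\pm a\in S$ for some $R>0$. The next corollary contains \cite[Theorem 4.5]{AKGVN}, and we bound the multipliers in the same way as that work does. Its last assertion goes a little further, because the $\lambda_j$ obtained there may depend on $k$.

\begin{cor}\label{zero}
Let Problem \eqref{npo} be Archimedean, and let $J\subset\{1,\ldots,m\}$. Suppose that there are $r>0$ and an admissible $q_0$ with
\begin{equation}\label{MF}
\nabla g_i(q_0)-r\in S+Z_i,\qquad\forall i\in J.
\end{equation}
Then the multipliers $\mu_i$, $i\in J$, of Theorem~\ref{main} can be chosen non-negative on $S$ and independent of $k,\epsilon_1,\ldots,\epsilon_m$. If $J=\{1,\ldots,m\}$, the problem satisfies weak ncKKT.
\end{cor}

\begin{proof}
Let $\mu_i^k,\lambda_j^k$ be given by Theorem~\ref{main} with all $\epsilon_i=1/k$. By \eqref{pos}--\eqref{slack},
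\begin{equation}\label{liminf}
\liminf_{k\to\infty}\mu_i^k(a)\geq0,\qquad\forall a\in S+Z_i.
\end{equation}
Eq.~\eqref{stat} at $q_0$ thus gives $r\sum_{i\in J}\mu_i^k(1)\leq\sigma^\star(\nabla f(q_0))+o(1)$. As $\mu_i^k(1)\geq-1/k$, the sequence $\mu_i^k(1)$ is bounded for $i\in J$. Applying \eqref{liminf} to $R\pm a$ shows the same for $\mu_i^k(a)$, for each $a\in\Ph$. Along a subsequence, the $\mu_i^k$ with $i\in J$ therefore converge pointwise to Hermitian functionals $\mu_i$. These are non-negative on $S$ and satisfy \eqref{ideal} and \eqref{slack}. Put
\begin{equation}\label{L}
L(p):=\sigma^\star(\nabla f(p))-\sum_{i\in J}\mu_i(\nabla g_i(p)),\qquad p\in\Pol^n.
\end{equation}
If $q\in\Ph^n$ satisfies \eqref{adm} for all $i\notin J$ and all $j$, then, along the subsequence,
\[
L(q)=\lim_k\sum_{i\notin J}\mu_i^k(\nabla g_i(q))\geq0
\]
by \eqref{stat} and \eqref{liminf}. Now repeat the proof of Theorem~\ref{main} with the coordinates $i\in J$ of $V$ deleted, with $L(q)$ as the first entry of \eqref{W}, and with this inequality in place of Lemma~\ref{direction}. It supplies the remaining multipliers for any $k$ and $\epsilon$.
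\end{proof}

\subsection{Normed KKT conditions}
\label{sec:normed}

Linear independence of the gradients of the $h_j$, as defined in \cite[Section 4.2.1]{AKGVN}, provides linear maps $P_0,\ldots,P_{m'}:\Pol^n\to\Pol^n$ and $\Gamma_1,\ldots,\Gamma_{m'}:\Pol\to\Pol^n$ with the following properties. Each entry of $\Gamma_j$ is a finite sum of maps $a\mapsto uaw^*+wau^*$ with $u,w\in\Pol$. Moreover, entrywise modulo $I$,
\begin{equation}\label{LI}
\sum_{l=0}^{m'}P_l(p)\equiv p,\qquad \nabla h_j(P_l(p))\equiv0\ \ (l\neq j),\qquad P_j(p)\equiv\Gamma_j(\nabla h_j(p)),
\end{equation}
for all $p\in\Pol^n$ and $j=1,\ldots,m'$. The non-commutative Mangasarian--Fromovitz constraint qualification (ncMFCQ) asks for this independence, together with an admissible $q_0$ and $r>0$ satisfying \eqref{MF} for $J=\{1,\ldots,m\}$. The result below, and the formula for the multipliers in its proof, are from \cite[Section 4.2]{AKGVN}.

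\begin{cor}
An Archimedean problem that satisfies ncMFCQ satisfies normed ncKKT.
\end{cor}

\begin{proof}
Take weak ncKKT multipliers from Corollary~\ref{zero}, and define $L$ by \eqref{L} with $J=\{1,\ldots,m\}$. Then $L(p)=\sum_j\lambda_j(\nabla h_j(p))$, so $L$ vanishes on tuples with entries in $I$ and on the range of $P_0$. By \eqref{LI},
\[
L(p)=\sum_{j=1}^{m'}L\big(\Gamma_j(\nabla h_j(p))\big).
\]
Hence \eqref{stat} still holds if each $\lambda_j$ is replaced by the Hermitian functional $L\circ\Gamma_j$. By \eqref{L}, this functional is a finite sum of terms $a\mapsto\omega(uaw^*)$ with $\omega\in\{\sigma^\star,\mu_1,\ldots,\mu_m\}$, so it vanishes on $I$. Being Hermitian, it is unchanged if each term is replaced by $\frac12\omega(uaw^*+wau^*)$. Eq.~\eqref{polar} now writes it as a difference of two Hermitian functionals that are non-negative on $S$.
\end{proof}

\section{Conclusion}

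The essential ncKKT conditions rest on two elementary facts. Small steps in an admissible direction keep the constraint violation arbitrarily small, so no such direction can lower the objective to first order. A single separation then turns this into multipliers. The argument also shows what the parameters $k$ and $\epsilon_i$ are for: they allow one to separate a compact finite-dimensional part of the cone of sums of squares. The linear conditions play no role in that compactness, which is why they hold in all degrees.

\end{document}
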